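# Optimal Sample Complexity of Model-Free Policy-Gradient Mean-Field Control in Continuous State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many simulator calls are needed to estimate the policy gradient of a discrete-time mean-field control (MFC) problem on $\mathbb R^d$ whose coefficients have Lipschitz Lions derivatives. If the transitions contain Gaussian noise of level $\sigma\in[0,1]$, a root-mean-square error $\varepsilon$ costs
$$\varepsilon^{-4}\max\{\sigma,\varepsilon\}^{-(d-4)_+}$$
calls, up to logarithmic factors, whatever the number of policy parameters. For $\sigma=0$ and $d\ge5$, the cost is exactly of order $\varepsilon^{-d}$. Our estimator targets the gradient of the original objective and accepts deterministic policies. It uses two transport maps. The first calibrates an arbitrary density fit of the population. The second moves the actions along randomly rotated directions, most of which need very few particles. The matching lower bound holds for every adaptive estimator. We also prove that representing the population by its particles incurs the curse of dimensionality at every noise level, and we obtain the minimax optimality gap for gradient-dominated objectives.

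## 1 Introduction

This paper concerns the statistical cost of policy-gradient methods for finite-horizon MFC with continuous states. All agents follow one parametrized policy, and the law of their state feeds back into the transitions, the rewards and the policy itself. The model is available only through a simulator, which accepts a state, an action and a population argument.

Learning methods for MFC include Q-learning on the space of laws (Gu et al., 2021; Carmona et al., 2023), policy search in linear–quadratic models (Carmona et al., 2019), and continuous-time actor–critic schemes (Frikha et al., 2025; Bayraktar et al., 2026). A separate literature quantifies particle approximations of a known model. Its rates depend on the dimension for Lipschitz data (Daudin et al., 2024; Munoz, 2026) and become dimension-free under stronger smoothness in the measure (Chassagneux et al., 2022). These results do not determine what an arbitrary simulator-based estimator can learn about the gradient.

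The main obstacle is that the gradient depends on how the model responds to a change of the population law, and this law is itself unknown. Meunier et al. (2026) recover the response in finite state spaces by randomizing the law. The closest work, Jamal et al. (2026), reaches continuous states by fitting a $K$-component Gaussian mixture and randomizing it with a transport map. Their error bound concerns the gradient of a projected objective, for fixed $K$. It assumes that the fitted parameters are smooth in the policy parameter $\theta\in\mathbb R^{d_\theta}$, and it divides an auxiliary budget among $2d_\theta$ particle systems. They leave open the control of the projection error and the removal of the factor $d_\theta$. Both are parts of one question: what does the gradient of the original objective cost?

We answer this question when the coefficients have Lipschitz Lions derivatives. With $n$ simulator calls and Gaussian noise of level $\sigma$, the minimax mean-square error (MSE) is as follows, up to logarithmic factors and uniformly in $d_\theta$.

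| Regime | Minimax MSE |
|---|---|
| $d\le4$ | $n^{-1/2}$ |
| $d\ge5$, $\sigma\ge n^{-1/d}$ | $\sigma^{2-d/2}\,n^{-1/2}$ |
| $d\ge5$, $\sigma\le n^{-1/d}$ | $n^{-2/d}$ |

The paper makes three contributions.

- We construct an estimator with these rates (Theorem 3.5). It needs neither a policy density nor differentiability of the fit. When $\sigma=0$ and $d\ge5$, the whole gradient costs a constant multiple of one particle simulation, for any $d_\theta$.
- We prove the matching lower bound for all adaptive estimators, even with exact rewards and one parameter (Theorem 5.1). Without Gaussian noise, no representation of the population avoids the curse of dimensionality. With it, density fits avoid the curse, while empirical measures cannot (Theorem 5.2).
- We show that the same rates are the minimax optimality gaps for gradient-dominated objectives (Corollary 4.1 and Theorem 5.1).

Several ingredients have precedents. Calibration is related to survey weighting (Deville and Särndal, 1992) and to the plug-in property of Bickel and Ritov (2003). Orthogonal random directions, concentration on the sphere and effective dimension appear in zeroth-order optimization (Choromanski et al., 2018; Shamir, 2017; Yue et al., 2023). Our allocation of particles is in the spirit of multilevel Monte Carlo (Giles, 2008). The lower bound combines fooling functions (Novak, 1988) with separated clusters, as used in Wasserstein density estimation (Niles-Weed and Berthet, 2022).

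## 2 Background

Fix a horizon $T$, the state space $\mathbb R^d$, the action space $\mathbb R^q$, and $\sigma\in[0,1]$. Writing $\mu_t^\theta=\mathcal L(X_t^\theta)$, consider
$$X_0^\theta\sim\mu_0,\qquad \alpha_t^\theta=\phi_t(\theta,X_t^\theta,\mu_t^\theta,U_t),\qquad X_{t+1}^\theta=b_t(X_t^\theta,\mu_t^\theta,\alpha_t^\theta,\xi_t)+\sigma Z_t. \tag{1}$$
The variables $X_0^\theta,U_t,\xi_t,Z_t$ are independent. The $Z_t$ are standard Gaussian, and the laws of $U_t$ and $\xi_t$ are arbitrary. In particular, the transitions may be random when $\sigma=0$. The objective is
$$J(\theta)=\mathbb E\Big[\sum_{t=0}^{T-1}r_t(X_t^\theta,\mu_t^\theta,\alpha_t^\theta)+g(X_T^\theta,\mu_T^\theta)\Big].$$

**Simulation access.** We use the simulator of Jamal et al. (2026). A call at $(t,x,m,a)$, with $m\in\mathcal P_2(\mathbb R^d)$, returns the exact reward $r_t(x,m,a)$ and a fresh draw of $b_t(x,m,a,\xi_t)+\sigma Z_t$. A call at time $T$ returns $g(x,m)$. The learner knows the policy, $\mu_0$, $\sigma$ and the constant $L$ below. A procedure with budget $n$ is any randomized rule that makes at most $n$ adaptively chosen calls.

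**Regularity.** Let $h(z,m)$ be a scalar or vector function of a Euclidean variable $z$ and a law $m$. We call $h$ *$L$-regular* if, for all $z,y$ and all square-integrable random vectors $X,Y$,
$$|h(z+y,\mathcal L(X+Y))-h(z,\mathcal L(X))|\le L(|y|+\mathbb E|Y|), \tag{2}$$
$$|h(z+y,\mathcal L(X+Y))+h(z-y,\mathcal L(X-Y))-2h(z,\mathcal L(X))|\le L(|y|^2+\mathbb E|Y|^2). \tag{3}$$
Condition (2) bounds the first derivatives. Condition (3) is the usual mean-square Lipschitz condition on the Euclidean and Lions derivatives (Carmona and Delarue, 2018).

**Assumption 2.1.** All coefficients are measurable, and there is $L\ge1$ such that:

1. The maps $r_t$, $g$, $b_t(\cdot,\cdot,\cdot,\xi)$ and $\phi_t(\cdot,\cdot,\cdot,u)$ are $L$-regular for all $t,\xi,u$. Here $z$ collects all Euclidean arguments, including $\theta$.
2. We have $|r_t|\le L$, $|g|\le L$ and $|b_t(x,m,a,\xi)|\le L(1+|x|)$. The law $\mu_0$ is supported in $\{|x|\le L\}$, and $\phi_t(0,0,\delta_0,U_t)$ is square integrable.

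Euler schemes of controlled McKean–Vlasov equations with bounded regular drift and constant isotropic diffusion have this form. Throughout, $C$ depends only on $(d,q,T,L)$, and $c_d,C_d$ only on $d$. **No constant depends on $d_\theta$ or $\sigma$.** The rate in the table is
$$\psi(n):=n^{-1/2}\max\{\sigma,n^{-1/d}\}^{-(d-4)_+/2}.$$
Since $\sqrt n\,\psi(n)$ is nondecreasing,
$$\psi(N)\le\sqrt{n/N}\,\psi(n),\qquad 1\le N\le n. \tag{4}$$

For fixed $\theta$, define value functions by $V_T(m)=\int g(x,m)\,m(dx)$ and
$$Q_t(\gamma)=\mathbb E\,r_t(X,m,\alpha)+V_{t+1}\big(\mathcal L(b_t(X,m,\alpha,\xi_t)+\sigma Z_t)\big),\qquad V_t(m)=Q_t(\gamma_{t,m}).$$
Here $(X,\alpha)\sim\gamma$ is independent of the noises and $m$ is the law of $X$. The law $\gamma_{t,m}$ is that of $(X,\phi_t(\theta,X,m,U_t))$ for $X\sim m$. Thus $J(\theta)=V_0(\mu_0)$. Appendix A shows that $V_t$ and $Q_t$ are $C$-regular.

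## 3 Transport calibration and randomization

The proofs for this section are in Appendices B.1–B.4.

### 3.1 Calibration of the population law

A centered difference at scale $\varepsilon$ needs values accurate to order $\varepsilon^2$. A fitted law at Wasserstein distance $\varepsilon$ generally gives values accurate only to order $\varepsilon$. We close this gap by correcting the local masses and means of the fit.

Let $\mu$ be a law on $[-R,R]^d$, with $R\ge1$, and let $\mathcal D_k$ be the partition of this cube into $2^{kd}$ dyadic cells. Let $p$ be any finite measure on the cube, called the *pilot fit*. For $D\in\mathcal D_k$, let $p_D$ be its normalized restriction to $D$, or the uniform law on $D$ if $p(D)=0$. Write $\bar p_D$ for the mean of $p_D$.

Draw $N$ independent samples from $\mu$. Let $w_D$ be the fraction that falls in $D$, and let $\widehat x_D$ be the mean of those samples. The calibrated law is
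$$\widehat\mu:=\sum_{D:\,w_D>0}w_D\,\big(x\mapsto x+\widehat x_D-\bar p_D\big)\sharp\,p_D. \tag{5}$$

**Proposition 3.1 (Calibration estimate).** *Let $e=\min\{1,\|p-\mu\|_1\}$, where $\|\cdot\|_1$ is the total variation norm. For every $1$-regular $V:\mathcal P_2(\mathbb R^d)\to\mathbb R$,*
$$\mathbb E\,\mathcal W_2^2(\widehat\mu,\mu)+\big(\mathbb E|V(\widehat\mu)-V(\mu)|^2\big)^{1/2}\le C_dR^2\Big(N^{-1/2}\sum_{j=0}^k2^{j(d/2-2)}+4^{-k}e\Big).$$

The error in value thus obeys the same bound as the *squared* Wasserstein error. The pilot may be a Gaussian mixture. Its error is multiplied by $4^{-k}$, so even a misspecified pilot leaves no asymptotic projection bias.

**Rollouts.** A *fitting rule* maps a time index and $2N$ points of $\mathbb R^d$ to a law. A *rollout of size $N$* starts at time $t$ from a state–action law $\gamma_t$. Its state marginal $m_t$ must be an output of the rule at time $t$, or $\mu_0$ if $t=0$. For $s=t,\ldots,T-1$:

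1. Draw $2N$ independent pairs from $\gamma_s$, and call the simulator at each with population argument $m_s$.
2. Record the average reward.
3. Apply the fitting rule to the next states to obtain $m_{s+1}$, and set $\gamma_{s+1}=\gamma_{s+1,m_{s+1}}$.

Finally, average $g(\cdot,m_T)$ over $2N$ draws from $m_T$. The sum of all these averages is denoted by $\widehat Q_t^N(\gamma_t)$.

The rule has *accuracy* $\tau$, where $\tau(N)\ge N^{-1/2}$, if the following holds at every step of every rollout. Conditionally on the past, if the next states have law $\nu$, the output $\widehat\nu$ satisfies
$$\mathbb E\,\mathcal W_2^2(\widehat\nu,\nu)\le\tau(N),\qquad \mathbb E|V(\widehat\nu)-V(\nu)|^2\le\tau(N)^2\quad\text{for every 1-regular }V.$$

**Proposition 3.2 (Fitting accuracy).** *Under Assumption 2.1, for each $n\ge3$ there is a rule of the form (5) with accuracy $\tau(N)=C(\log n)^{1+d/2}\psi(N)$ for all $N\le n$. If $\sigma=0$ and $d\ge5$, one can take $\tau(N)=CN^{-2/d}$.*

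### 3.2 Randomized transport of the actions

Fix $t$ and $m$, and let $A(x,u)=\nabla_\theta\phi_t(\theta,x,m,u)\in\mathbb R^{q\times d_\theta}$. For $v\in\mathbb R^{d_\theta}$, define
$$\mathsf T_v(x,u)=\big(x,\ \phi_t(\theta,x,m,u)+A(x,u)v\big),\qquad f_{t,m}(v)=Q_t\big(\mathsf T_v\sharp(m\otimes\mathcal L(U_t))\big).$$
This transport keeps the states and moves the actions. It is linear in $v$, so a large $v$ is harmless as long as the actions move little. A rollout gives an estimate $\widehat f^{\,N}_{t,m}(v)$. The next identity is a mean-field form of the deterministic policy-gradient theorem (Silver et al., 2014).

**Proposition 3.3 (Policy-gradient representation).** *Under Assumption 2.1, $\nabla J$ is bounded by $C$ and is $C$-Lipschitz. Moreover,*
$$\nabla J(\theta)=\sum_{t=0}^{T-1}\nabla f_{t,\mu_t^\theta}(0),\qquad |\nabla f_{t,m}(0)-\nabla f_{t,m'}(0)|\le C\,\mathcal W_2(m,m').$$

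Choose sizes $N_0,\ldots,N_{j_\star}$. Run one rollout of size $N_0$ from $\gamma_{0,\mu_0}$, and call its population arguments $\widehat\mu_t$. For each $t$, take $m=\widehat\mu_t$ and form
$$\Sigma=\mathbb E\big[A(X,U_t)^\top A(X,U_t)\big],\qquad X\sim m.$$
This matrix requires no simulator call. Let $s_1^2\ge s_2^2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $v_i$. Since $A$ has rank at most $q$ and norm at most $L$, the trace of $\Sigma$ is at most $qL^2$. Hence
$$s_i^2\le qL^2/i. \tag{6}$$
Group the directions into blocks $I_j=\{i:2^j\le i<2^{j+1},\ s_i>0\}$. For $z\in\mathbb R^{I_j}$, put $v(z)=\sum_{i\in I_j}z_iv_i/s_i$. Draw a uniformly random orthonormal basis $(z^l)_l$ of $\mathbb R^{I_j}$, set $\eta_j^2=2^{j/2}\tau(N_j)$, and define
$$\widehat c^{\,j}=\sum_l\frac{\widehat f^{\,N_j}_{t,m}(v(\eta_jz^l))-\widehat f^{\,N_j}_{t,m}(v(-\eta_jz^l))}{2\eta_j}\,z^l,\qquad \widehat G_t=\sum_{j=0}^{j_\star}\sum_{i\in I_j}s_i\,\widehat c^{\,j}_i\,v_i. \tag{7}$$
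The gradient estimator is $\widehat G=\sum_{t<T}\widehat G_t$.

**Theorem 3.4 (Mean-square error).** *Suppose that Assumption 2.1 holds and that the fitting rule has accuracy $\tau$. Then $\widehat G$ uses at most $4(T+1)^2\sum_j2^jN_j$ calls, and*
$$\mathbb E|\widehat G-\nabla J(\theta)|^2\le C\Big(2^{-j_\star}+\sum_{j=0}^{j_\star}2^{-j/2}\tau(N_j)\Big).$$

The decay $2^{-j/2}$ relies on the random rotation. Along a fixed basis, the squared truncation errors of the $2^j$ differences can add up. Along a random basis, their expected sum obeys the bound for a single difference, up to a constant. Later blocks can therefore use far fewer particles.

**Theorem 3.5 (Sample complexity).** *Under Assumption 2.1, for every $n\ge3$ there is an estimator with budget $n$ such that, for all $\theta$,*
$$\mathbb E|\widehat G-\nabla J(\theta)|^2\le C(\log n)^{(d+5)/2}\,\psi(n).$$
*If $\sigma=0$ and $d\ge5$, the right-hand side can be replaced by $Cn^{-2/d}$.*

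## 4 Policy gradient algorithm

Let $\Theta\subset\mathbb R^{d_\theta}$ be closed and convex, with projection $\Pi_\Theta$, and let $\Lambda$ be a Lipschitz constant of $\nabla J$. As in Jamal et al. (2026), an update has an offline and an online stage.

> **Algorithm 1 (Calibrated transport policy gradient).** For each policy update:
>
> *Offline stage*
> 1. Run a rollout of size $N_0$ and keep the calibrated laws $\widehat\mu_t$.
> 2. For each $t$, diagonalize $\Sigma$ and form the blocks $I_j$.
>
> *Online stage*
>
> 3. For each $t$ and $j\le j_\star$, draw a random orthonormal basis of $\mathbb R^{I_j}$.
> 4. Run two rollouts of size $N_j$ per basis vector, and compute $\widehat G$ from (7).
> 5. Set $\theta\leftarrow\Pi_\Theta\big(\theta+\widehat G/(2\Lambda)\big)$.

In the manner of Bhandari and Russo (2024), call $J$ *$\kappa$-gradient dominated* on $\Theta$ if
$$\sup_{y\in\Theta}\Big\{\nabla J(\theta)\cdot(y-\theta)-\frac\kappa2|y-\theta|^2\Big\}\ge\sup_\Theta J-J(\theta)\qquad\text{for all }\theta\in\Theta.$$
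This holds when $J$ is $\kappa$-strongly concave, but it does not require concavity.

**Corollary 4.1 (Optimality gap).** *Suppose that Assumption 2.1 holds and that $J$ is $\kappa$-gradient dominated for a known $\kappa>0$. With geometrically increasing budgets of total size at most $n$, where $n\ge3$, Algorithm 1 returns $\widehat\theta$ such that*
$$\mathbb E\big[\sup_\Theta J-J(\widehat\theta)\big]\le C_\kappa(\log n)^{(d+5)/2}\,\psi(n).$$
*If $\sigma=0$ and $d\ge5$, the bound is $C_\kappa n^{-2/d}$. The constant $C_\kappa$ depends only on $(d,q,T,L,\kappa)$.*

The proof is in Appendix B.5.

## 5 Lower bounds

In this section, $T\ge2$, $L\ge1+\sqrt d$, $\mu_0=\delta_0$ and $\Theta=[-1,1]$. The policy is $\alpha_t=(\theta+\varsigma U_t)e_1$, where $U_t$ is standard Gaussian and $\varsigma\in[0,1]$ is arbitrary. It may therefore be deterministic or have a Gaussian score. A model is *admissible* if it satisfies Assumption 2.1 and its objective is $\frac14$-strongly concave on $\Theta$.

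**Theorem 5.1 (Minimax lower bound).** *Let $n\ge3$ and $\sigma\in[0,1]$. All procedures $\widehat G\in\mathbb R$ and $\widehat\theta\in\Theta$ with budget $n$ satisfy*
$$\sup\ \mathbb E|\widehat G-J'(0)|^2\ge\frac{c_d\,\psi(n)}{(\log n)^{d/4}},\qquad \sup\ \mathbb E\big[\max_\Theta J-J(\widehat\theta)\big]\ge\frac{c_d\,\psi(n)}{(\log n)^{d/4}},$$
*where the suprema run over admissible models. The logarithm can be dropped if $d\le4$ or $\sigma=0$.*

The hard reward vanishes outside a small Wasserstein ball around the true population law. A learner must locate this ball before it can observe anything about the sign of the gradient. The law is a Gaussian mixture with separated components and unknown weights. A relative change $\lambda$ of the weights moves such a mixture by a distance proportional to $\sqrt\lambda$, the scaling found in the perturbation estimate of Jamal et al. (2026).

**Theorem 5.2 (Particle representations).** *Suppose that every population argument submitted by a procedure is supported on at most $M$ points. Then, for every $\sigma\in[0,1]$ and every budget, both suprema in Theorem 5.1 are at least $c_dM^{-2/d}$.*

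A method that submits weighted empirical measures of its simulated particles has $M\le n$. For fixed $\sigma>0$ and $d\ge5$, its worst-case MSE is thus at least of order $n^{-2/d}$, whereas the optimal order is $n^{-1/2}$ up to logarithms. Both theorems are proved in Appendix B.6.

## 6 Conclusion

We identified the sample complexity of model-free policy gradients for continuous-state MFC with Lipschitz Lions derivatives. It is governed by the state dimension and the Gaussian noise level, and it does not grow with the number of parameters. The same rate is the minimax optimality gap under gradient domination.

The results have limitations. A logarithmic gap remains unless $\sigma=0$ and $d\ge5$, and the constants may grow exponentially with $T$. We count simulator calls only, so the arithmetic of fitting and diagonalization is not charged, and we report no experiments. Assumption 2.1 excludes quadratic rewards and discrete actions, and it is not nested with the assumptions of Jamal et al. (2026). The dimension-dependent lower bounds need not hold for smaller model classes, such as interactions through finitely many moments. The optimal cost of finding a stationary policy without gradient domination remains open.

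## A Problem formulation

**Notations.** Random variables live on an atomless standard probability space. A function of a law is identified with its lift to $L^2$. We write $|\cdot|$ for Euclidean and operator norms, and $d_{\mathrm{TV}}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

### A.1 Results used

**(F1)** A continuous function $F$ on a Hilbert space satisfies $|F(w+v)+F(w-v)-2F(w)|\le L\|v\|^2$ for all $w,v$ if and only if it has an $L$-Lipschitz Fréchet gradient. This is the standard characterization by semiconvexity and semiconcavity; see Lasry and Lions (1986).

**(F2)** Let $V$ be $1$-regular. For every $\mu$ there is a $1$-Lipschitz map $u_\mu:\mathbb R^d\to\mathbb R^d$ such that the gradient of the lift at any $X\sim\mu$ is $u_\mu(X)$ (Carmona and Delarue, 2018, Propositions 5.25 and 5.36). Hence $\|u_\mu\|_{L^2(\mu)}\le1$, and every coupling $\pi$ of $\mu$ and $\nu$ satisfies
$$\Big|V(\nu)-V(\mu)-\int u_\mu(x)\cdot(y-x)\,d\pi\Big|\le\frac12\int|y-x|^2\,d\pi. \tag{8}$$

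**(F3)** For laws on $[-R,R]^d$ (Weed and Bach, 2019, Proposition 1),
$$\mathcal W_2^2(\mu,\nu)\le C_dR^2\sum_{j\ge1}4^{-j}\sum_{D\in\mathcal D_j}|\mu(D)-\nu(D)|.$$

**(F4)** If $F$ is bounded and $1$-Lipschitz on a Hilbert space, then
$$F^\delta(X)=\sup_Y\inf_{Y'}\Big\{F(Y')+\frac{\|Y'-Y\|^2}{2\delta}-\frac{\|Y-X\|^2}{\delta}\Big\}$$
is $1$-Lipschitz, satisfies $|F^\delta-F|\le\delta/2$, and has a $(2/\delta)$-Lipschitz gradient (Lasry and Lions, 1986).

### A.2 Regularity of the value functions

**Lemma A.1.** *The maps $(\theta,m)\mapsto V_t(m)$ and $(\theta,\gamma)\mapsto Q_t(\gamma)$ are $C$-regular. The one-step map $(\theta,\mu_t)\mapsto\mu_{t+1}$ is $C$-Lipschitz for $\mathcal W_2$.*

*Proof.* For a pair $w=(\theta,X)$, put $\|w\|_{(p)}=|\theta|+\|X\|_{L^p}$. Call a map $\Psi$ between spaces of such pairs *tame* if it is $C$-Lipschitz for both $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$, and
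$$\|\Psi(w+v)+\Psi(w-v)-2\Psi(w)\|_{(1)}\le C\|v\|_{(2)}^2.$$
For real-valued functions of $\theta$ and a law, tameness is the same as $C$-regularity.

A composition $\Phi\circ\Psi$ of tame maps is tame. Indeed, put $\Psi_\pm=\Psi(w\pm v)$ and $\overline\Psi=(\Psi_++\Psi_-)/2$. The second difference of $\Phi\circ\Psi$ is
$$\big[\Phi(\Psi_+)+\Phi(\Psi_-)-2\Phi(\overline\Psi)\big]+2\big[\Phi(\overline\Psi)-\Phi(\Psi(w))\big].$$
In $\|\cdot\|_{(1)}$, the first bracket is at most $C\|\Psi_+-\Psi_-\|_{(2)}^2$ and the second is at most $C\|\overline\Psi-\Psi(w)\|_{(1)}$. Both bounds are at most $C\|v\|_{(2)}^2$.

Adjoin $U_t,\xi_t,Z_t$ as independent coordinates. Applying (2) and (3) at each sample point and integrating shows that the maps
$$(\theta,X)\mapsto\big(\theta,X,\phi_t(\theta,X,\mathcal L(X),U_t)\big),\qquad(\theta,X,\alpha)\mapsto\big(\theta,b_t(X,\mathcal L(X),\alpha,\xi_t)+\sigma Z_t\big)$$
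are tame. The same holds for $\mathbb E\,r_t(X,\mathcal L(X),\alpha)$ and $\mathbb E\,g(X,\mathcal L(X))$. Backward induction gives the first claim. The $\|\cdot\|_{(2)}$-Lipschitz bound, applied to an optimal coupling, gives the second. ∎

## B Proofs

### B.1 Calibration estimate

*Proof of Proposition 3.1.* Let $\mu_D$ be the conditional law of $\mu$ on $D$, and let $\bar x_D$ be its mean. Cells of zero mass are ignored. Set
$$\mu^*=\sum_Dw_D\mu_D,\qquad a=R^2N^{-1/2}\sum_{j=0}^k2^{j(d/2-2)}.$$
We compare $\mu$ with $\mu^*$, and then $\mu^*$ with $\widehat\mu$.

*From $\mu$ to $\mu^*$.* For $j\le k$, the law $\mu^*$ gives each cell of $\mathcal D_j$ its empirical mass. By Cauchy–Schwarz,
$$\mathbb E\sum_{D\in\mathcal D_j}|\mu^*(D)-\mu(D)|\le\sqrt{2^{jd}/N}.$$
For $j>k$, the sum equals its value at level $k$. Thus (F3) gives $\mathbb E\,\mathcal W_2^2(\mu^*,\mu)\le C_da$.

For each of the finitely many values of $w$, choose an optimal coupling $\pi_w$ of $\mu$ and $\mu^*$. Since $\mathbb E\mu^*=\mu$, the average $\bar\pi=\mathbb E\pi_w$ couples $\mu$ with itself. Applying (8) to $\bar\pi$ gives
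$$\Big|\int u_\mu(x)\cdot(y-x)\,d\bar\pi\Big|\le\tfrac12\,\mathbb E\,\mathcal W_2^2(\mu^*,\mu).$$
Applying (8) to $\pi_w$ and averaging then gives $|\mathbb EV(\mu^*)-V(\mu)|\le\mathbb E\,\mathcal W_2^2(\mu^*,\mu)$.

By (2), replacing one sample changes $V(\mu^*)$ by at most $2\sqrt dR/N$. The Efron–Stein inequality yields $\operatorname{Var}V(\mu^*)\le C_dR^2/N$. Therefore $\|V(\mu^*)-V(\mu)\|_{L^2}\le C_da$.

*From $\mu^*$ to $\widehat\mu$.* Let $\ell=2\sqrt dR\,2^{-k}$ be the cell diameter. Put $\Delta_D=d_{\mathrm{TV}}(p_D,\mu_D)$ and $\zeta_D=\widehat x_D-\bar x_D$. The triangle inequality gives
$$2\mu(D)\Delta_D\le|\mu(D)-p(D)|+\big\|(p-\mu)|_D\big\|_1\le2\big\|(p-\mu)|_D\big\|_1,$$
so $\sum_D\mu(D)\Delta_D\le e$.

Given the sample, couple $\mu^*$ and $\widehat\mu$ as follows. Choose $D$ with probability $w_D$, draw $(X,X')$ from a maximal coupling of $\mu_D$ and $p_D$, and set $Y=X'+\widehat x_D-\bar p_D$. Write $\mathbb E_D$ for expectation within cell $D$. Then $Y-X=B+\zeta_D$, where $B=X'-X-\mathbb E_D(X'-X)$ satisfies
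$$\mathbb E_DB=0,\qquad\mathbb E_D|B|\le2\ell\Delta_D,\qquad\mathbb E_D|B|^2\le\ell^2\Delta_D.$$
The quadratic cost of this coupling is at most
$$S:=\ell^2\sum_Dw_D\Delta_D+\sum_Dw_D|\zeta_D|^2.$$
The sum $\sum_Dw_D\Delta_D$ is an average of $N$ independent $[0,1]$-valued variables with mean at most $e$. Its $L^2$ norm is at most $e+N^{-1/2}$. Given the cell labels of the samples, $\zeta_D$ is an average of $Nw_D$ independent centered vectors bounded by $\ell$. Hence $w_D|\zeta_D|^2$ has conditional $L^2$ norm at most $2\ell^2/N$. At most $\min\{N,2^{kd}\}\le\sqrt{N2^{kd}}$ cells are occupied. It follows that
$$\|S\|_{L^2}\le C_d\,(a+R^24^{-k}e).$$

Let $u=u_{\mu^*}$ and $\bar u_D=\int u\,d\mu_D$. Both depend on the sample only through its cell labels. Since $u$ is $1$-Lipschitz,
$$|\mathbb E_D[u(X)\cdot B]|=|\mathbb E_D[(u(X)-\bar u_D)\cdot B]|\le2\ell^2\Delta_D.$$
Thus (8) gives
$$\Big|V(\widehat\mu)-V(\mu^*)-\sum_Dw_D\,\bar u_D\cdot\zeta_D\Big|\le3S.$$
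Given the labels, the last sum is an average of $N$ independent centered variables. Its conditional variance is at most $\ell^2N^{-1}\sum_Dw_D|\bar u_D|^2\le\ell^2/N\le C_da^2$. Combining the two comparisons, and using $\mathcal W_2^2(\widehat\mu,\mu^*)\le S$, proves the proposition. ∎

### B.2 Fit and rollouts

*Proof of Proposition 3.2.* Set
$$\rho_0=L,\qquad R_{s+1}=L(1+\rho_s)+4\sigma\sqrt{\log n},\qquad\rho_{s+1}=3\sqrt d\,R_{s+1}.$$
Then $R_s\le C(1+\sigma\sqrt{\log n})$. The rule will keep $m_s$ supported in $\{|x|\le\rho_s\}$.

Suppose this holds at time $s$, and write $R=R_{s+1}$. Whatever the actions, the next-state law is $\nu=\nu^0*\mathcal N(0,\sigma^2I)$, with $\nu^0$ supported in $\{|x|\le L(1+\rho_s)\}$. Let $\nu'$ be the image of $\nu$ under projection onto $[-R,R]^d$. The projection moves a sample by at most $\sigma|Z_s|$, and it does so with probability at most $2dn^{-8}$. Hence
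$$\mathcal W_2(\nu,\nu')+\|\nu-\nu'\|_1\le Cn^{-2}.$$

Put $h=\max\{\sigma,N^{-1/d}\}$, and choose $k\ge0$ with $2^{-k}\le h<2^{1-k}$. Use the first $N$ samples to build a pilot, and apply (5) to the projections of the other $N$. The output is supported in $[-3R,3R]^d$, as required.

If $\sigma\le N^{-1/d}$, take the zero pilot. Then $e\le1=(Nh^d)^{-1/2}$.

Otherwise, use the sinc-kernel estimator, which is classical for Gaussian mixtures (Kim, 2014). Let $\widehat p$ be the inverse Fourier transform of the empirical characteristic function restricted to $[-W,W]^d$, where $W=\sqrt{2\log n}/\sigma$. The characteristic function of $\nu$ is bounded in modulus by $e^{-\sigma^2|y|^2/2}$. If $p_\nu$ is the density of $\nu$, Plancherel's identity gives
$$\mathbb E\|\widehat p-p_\nu\|_{L^2(dx)}^2\le\frac{(2W)^d}{N}+\int_{|y|_\infty>W}e^{-\sigma^2|y|^2}dy\le\frac{C(\log n)^{d/2}}{N\sigma^d}.$$
Take as pilot the positive part of $\widehat p$ on the cube. By Cauchy–Schwarz, its error $e$ relative to $\nu'$ satisfies
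$$\|e\|_{L^2}\le CR^{d/2}(\log n)^{d/4}(Nh^d)^{-1/2}.$$

Apply Proposition 3.1 to $\nu'$, conditionally on the pilot. We have $h^2(Nh^d)^{-1/2}\le\psi(N)$ and
$$N^{-1/2}\sum_{j\le k}2^{j(d/2-2)}\le C\big(1+k\mathbf 1_{\{d=4\}}\big)\psi(N).$$
Since $R\le C\sqrt{\log n}$ and $k\le C\log n$, the accuracy is $C(\log n)^{1+d/2}\psi(N)$. Passing from $\nu'$ to $\nu$ changes only the constant. If $\sigma=0$ and $d\ge5$, then $R\le C$ and the zero pilot is used, so no logarithm appears. ∎

**Lemma B.1 (Rollout error).** *With a rule of accuracy $\tau$, every rollout satisfies $\|\widehat Q_t^N(\gamma_t)-Q_t(\gamma_t)\|_{L^2}\le C\tau(N)$. The rollout from $\gamma_{0,\mu_0}$ also satisfies $\mathbb E\,\mathcal W_2^2(m_s,\mu_s^\theta)\le C\tau(N)$.*

*Proof.* Let $\bar r_s$ be the conditional mean reward at step $s$, and let $\nu_{s+1}$ be the conditional next-state law. We have $Q_s(\gamma_s)=\bar r_s+V_{s+1}(\nu_{s+1})$, and $Q_s(\gamma_s)=V_s(m_s)$ for $s>t$. Telescoping gives
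$$\sum_{s=t}^{T-1}\bar r_s+V_T(m_T)-Q_t(\gamma_t)=\sum_{s=t+1}^T\big[V_s(m_s)-V_s(\nu_s)\big].$$
By Lemma A.1, each bracket has $L^2$ norm at most $C\tau(N)$. Replacing the mean rewards by sample averages adds at most $CN^{-1/2}\le C\tau(N)$.

The second claim follows by induction from
$$\mathcal W_2(m_{s+1},\mu_{s+1}^\theta)\le\mathcal W_2(m_{s+1},\nu_{s+1})+C\,\mathcal W_2(m_s,\mu_s^\theta).\qquad∎$$

### B.3 Policy-gradient representation

*Proof of Proposition 3.3.* The regularity of $J$ follows from Lemma A.1 and (F1).

Let $X\sim m$ and $\alpha=\phi_t(\theta,X,m,U_t)$. Let $P\in L^2(\Omega;\mathbb R^q)$ be the action component of the gradient of the lift of $Q_t$ at $(X,\alpha)$. Then
$$\nabla f_{t,m}(0)=\mathbb E[A^\top P],\qquad\|P\|_{L^2}\le C,\qquad|A|\le L. \tag{9}$$
For another law $m'$, couple $X'\sim m'$ optimally with $X$ and use the same $U_t$. By (F1), applied to $Q_t$ and to each scalar projection of $\phi_t$,
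$$\|P-P'\|_{L^2}\le C\,\mathcal W_2(m,m'),\qquad|A-A'|\le L\big(|X-X'|+\mathcal W_2(m,m')\big).$$
Cauchy–Schwarz in (9) proves the Lipschitz estimate.

Now let $\theta'=\theta+v$. Let $\gamma_t'$ be the state–action law at time $t$ under $\theta'$, and keep $Q_t,V_t$ at parameter $\theta$. Telescoping gives
$$J(\theta')-J(\theta)=\sum_{t<T}\big[Q_t(\gamma_t')-V_t(\mu_t^{\theta'})\big].$$
We have $|\phi_t(\theta',\cdot)-\phi_t(\theta,\cdot)-Av|\le L|v|^2/2$ pointwise. With $m=\mu_t^{\theta'}$, the $t$-th bracket therefore equals
$$f_{t,m}(v)-f_{t,m}(0)+O(|v|^2)=\nabla f_{t,m}(0)\cdot v+O(|v|^2).$$
Since $\mathcal W_2(\mu_t^{\theta'},\mu_t^\theta)\le C|v|$, we may replace $m$ by $\mu_t^\theta$ at a further cost $O(|v|^2)$. ∎

### B.4 Mean-square error

**Lemma B.2 (Randomly rotated differences).** *Let $F:\mathbb R^k\to\mathbb R$ have a $\Lambda$-Lipschitz gradient, and let $(z^l)_{l\le k}$ be a uniformly random orthonormal basis. For every $\eta>0$,*
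$$\mathbb E\Big|\sum_l\frac{F(\eta z^l)-F(-\eta z^l)}{2\eta}\,z^l-\nabla F(0)\Big|^2\le2\Lambda^2\eta^2.$$

*Proof.* Define
$$\varrho(z)=\frac{F(\eta z)-F(-\eta z)}{2\eta}-\nabla F(0)\cdot z.$$
By orthonormality, the left-hand side equals $k\,\mathbb E\,\varrho(z^1)^2$. On the unit ball,
$$|\nabla\varrho(z)|=\big|\tfrac12\nabla F(\eta z)+\tfrac12\nabla F(-\eta z)-\nabla F(0)\big|\le\Lambda\eta.$$
Since $\varrho(0)=0$, this settles $k=1$. For $k\ge2$, the function $\varrho$ is odd, so its mean on the sphere is zero. The spherical Poincaré inequality gives $\mathbb E\,\varrho(z^1)^2\le\Lambda^2\eta^2/(k-1)$. ∎

*Proof of Theorem 3.4.* A rollout of size $N$ uses at most $2(T+1)N$ calls. There is one offline rollout, and there are at most $2^{j+1}$ rollouts of size $N_j$ for each $t$. This gives the stated cost.

Condition on the offline rollout, fix $t$, and take $m=\widehat\mu_t$. The random vectors $Av_i/s_i$ with $s_i>0$ are orthonormal in $L^2(\Omega;\mathbb R^q)$. Put $c_i=\mathbb E[P\cdot Av_i]/s_i$, with $P$ as in (9). If $s_i=0$, then $Av_i=0$ almost surely. Hence, using Bessel's inequality,
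$$\nabla f_{t,m}(0)=\sum_{i:\,s_i>0}s_ic_iv_i,\qquad\sum_ic_i^2\le\|P\|_{L^2}^2\le C.$$

The map $z\mapsto Av(z)$ is a linear isometry from $\mathbb R^{I_j}$ into $L^2$. By Lemma A.1 and (F1), the function $F_j(z)=f_{t,m}(v(z))$ has a $C$-Lipschitz gradient, and $\nabla F_j(0)=(c_i)_{i\in I_j}$. Given the basis, Lemma B.1 bounds the MSE of each evaluation in (7) by $C\tau(N_j)^2$. Lemma B.2 then yields
$$\mathbb E\sum_{i\in I_j}(\widehat c^{\,j}_i-c_i)^2\le C\Big(\eta_j^2+\frac{2^j\tau(N_j)^2}{\eta_j^2}\Big)\le C\,2^{j/2}\tau(N_j).$$
By (6), $s_i^2\le C2^{-j}$ whenever $i\ge2^j$. Therefore
$$\mathbb E|\widehat G_t-\nabla f_{t,m}(0)|^2\le C\sum_{j\le j_\star}2^{-j}\,2^{j/2}\tau(N_j)+C2^{-j_\star}\sum_ic_i^2.$$
Finally, Proposition 3.3 and Lemma B.1 give
$$\mathbb E|\nabla f_{t,\widehat\mu_t}(0)-\nabla f_{t,\mu_t^\theta}(0)|^2\le C\tau(N_0).$$
Summing over $t$ completes the proof. ∎

*Proof of Theorem 3.5.* Since $|\nabla J|\le C$, the estimator $0$ handles all $n$ below a fixed constant. For larger $n$, use Proposition 3.2, choose an integer $N\le n$, and put $j_\star=\lfloor\log_2N\rfloor$. Then $2^{-j_\star}\le2/N\le2\psi(N)$.

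In general, take $N_j=\lceil N2^{-j}\rceil$. The cost is at most $CN\log n$, so $N$ can be of order $n/\log n$. By (4),
$$2^{-j/2}\psi(N_j)\le\psi(N)\le C\sqrt{\log n}\,\psi(n).$$
There are $O(\log n)$ blocks, and $\tau$ contributes the factor $(\log n)^{1+d/2}$. This gives the exponent $(d+5)/2$.

If $\sigma=0$ and $d\ge5$, take $N_j=\lceil N2^{-9j/8}\rceil$. Then $\sum_j2^jN_j\le15N$, so $N$ can be of order $n$. Since $9/(4d)\le9/20$,
$$\sum_j2^{-j/2}N_j^{-2/d}\le N^{-2/d}\sum_{j\ge0}2^{-j/20}\le CN^{-2/d}.\qquad∎$$

### B.5 Optimality gap

*Proof of Corollary 4.1.* Increase $\Lambda$ if necessary so that $\Lambda\ge\kappa$, and put $\beta=\kappa/(3\Lambda)$. Let $E=\widehat G-\nabla J(\theta)$. The step $v^+=\theta^+-\theta$ maximizes $\widehat G\cdot v-\Lambda|v|^2$ over $v\in\Theta-\theta$. Smoothness and two applications of Young's inequality give, for every such $v$,
$$J(\theta^+)-J(\theta)\ge\widehat G\cdot v^+-\Lambda|v^+|^2-\frac{|E|^2}{2\Lambda}\ge\nabla J(\theta)\cdot v-\frac{3\Lambda}2|v|^2-\frac{|E|^2}\Lambda.$$
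Take $v=\beta(y-\theta)$ and optimize over $y\in\Theta$. Gradient domination yields
$$\sup_\Theta J-J(\theta^+)\le(1-\beta)\big(\sup_\Theta J-J(\theta)\big)+|E|^2/\Lambda.$$

Make $\lceil\beta^{-1}\log n\rceil$ updates. The initial gap is at most $C$, so it contributes at most $C/n$. Number the updates $i=0,1,\ldots$ backward from the last, and give update $i$ the budget $n_i=\lfloor\beta(1-\beta)^in\rfloor$. Use $\widehat G=0$ if $n_i<3$. These budgets sum to at most $n$. By (4),
$$\sum_i(1-\beta)^i\,\psi(\max\{n_i,1\})\le\sqrt{2/\beta}\ \psi(n)\sum_i(1-\beta)^{i/2}\le C_\kappa\psi(n).$$
Theorem 3.5 now gives both bounds. ∎

### B.6 Lower bounds

#### B.6.1 A localized reward

Fix a smooth odd function $\chi:\mathbb R\to[-3,3]$ with $0\le\chi'\le1$ and $\chi(x)=x$ on $[-2,2]$. Apply it to vectors coordinatewise, and define the pseudometric
$$\mathsf w(m,m')=\mathcal W_2(\chi\sharp m,\chi\sharp m').$$

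**Lemma B.3.** *For every $\mu\in\mathcal P_2(\mathbb R^d)$ and $\rho\in(0,1]$, there is a $C_d$-regular function $B_{\mu,\rho}$, bounded by $3$, such that*
$$B_{\mu,\rho}(m)=\begin{cases}\rho\displaystyle\int\chi(x_1)\,(m-\mu)(dx),&\mathsf w(m,\mu)\le\rho/4,\\[4pt]0,&\mathsf w(m,\mu)\ge\rho.\end{cases}$$

*Proof.* Apply (F4), with $\delta=\rho/4$, to $F(X)=\min\{\mathcal W_2(\mathcal L(X),\chi\sharp\mu),\rho\}$. The result $F^\delta$ depends only on the law of $X$. Indeed, on an atomless space, $\inf_{Y'\sim\nu}\|Y'-Y\|_{L^2}=\mathcal W_2(\nu,\mathcal L(Y))$. This is clear when $Y$ takes finitely many values and follows in general by approximation. Both optimizations in (F4) therefore reduce to optimizations over laws.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,3/8]$ and to $0$ on $[3/4,\infty)$. Put $l(X)=\mathbb EX_1-\int\chi(x_1)\,\mu(dx)$, where $X_1$ is the first coordinate of $X$, and define
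$$B_0(X)=\rho^2\,\vartheta\big(F^\delta(X)/\rho\big)\,\chi\big(l(X)/\rho\big).$$
By the chain rule and (F4), the gradient of $B_0$ is bounded and Lipschitz, with an absolute constant $K_0$. Hence $B_0$ satisfies (3).

We next prove (2) for laws on $[-3,3]^d$. Restrict $B_0$ to uniform laws on $M$ points $x^1,\ldots,x^M$ of this cube. Let $(u^i)$ be the gradient of this symmetric function for the inner product $M^{-1}\sum_ix^i\cdot y^i$. Exchanging $x^i$ and $x^j$ exchanges $u^i$ and $u^j$ and fixes the other components. The Lipschitz bound on the gradient therefore gives $|u^i-u^j|\le K_0|x^i-x^j|$. As $M^{-1}\sum_i|u^i|^2\le K_0^2$, we obtain $\max_i|u^i|\le C_d$. Integration along segments proves (2) for such configurations. Density and continuity extend it to all couplings of laws on the cube.

Set $B_{\mu,\rho}(m)=B_0(\chi\sharp m)$. The map $X\mapsto\chi(X)$ is tame, and its values and their midpoints lie in $[-3,3]^d$. The composition argument of Lemma A.1 thus shows that $B_{\mu,\rho}$ is $C_d$-regular. The two stated values follow from $|F^\delta-F|\le\rho/8$ and from $|l(\chi(X))|\le\mathsf w(\mathcal L(X),\mu)$. ∎

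#### B.6.2 The hard models

Write $\bar m=\int x_1\,m(dx)$ and $\omega=e^{-\varsigma^2/2}\ge e^{-1/2}$. All our models have
$$b_0=\sin(a_1)\,e_1,\qquad r_0=\cos(a_1).$$
The expected reward at time $0$ is then $\omega\cos\theta$, and $\bar\mu_1^\theta=\omega\sin\theta$. We specify $b_1$ and the reward at time $2$, which is $g$ if $T=2$. All other coefficients vanish. Let $\rho\in(0,1]$, and let $c_0\le1/10$ be a small constant depending only on $d$.

- **Type I.** Take $b_1=\big(\xi\pm c_0\rho^2\sin(\bar m/\rho)\big)e_1$, where $\xi$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. The reward at time $2$ is $\sin(x_1)$.
- **Type II.** Take $b_1=\xi+\sin(\bar m)\,e_1$, where $\xi$ has a law $\nu$ on $[0,1]^d$. The reward at time $2$ is $\pm c_0B_{\mu,\rho}(m)$, where $\mu=\nu*\mathcal N(0,\sigma^2I)$.

In both types, the two signs give objectives
$$J_\pm(\theta)=\omega\cos\theta\pm c_0F(\theta),\qquad F'(0)\ge\rho/6,\qquad\operatorname{Lip}(F')\le C_d. \tag{10}$$
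For Type I, symmetry of the noise gives
$$c_0F(\theta)=\omega'\sin\big(c_0\rho^2\sin(\rho^{-1}\omega\sin\theta)\big),\qquad\omega'=e^{-\sigma^2/2}\,\mathbb E\cos\xi\ge e^{-1/2}\cos1,$$
and (10) follows by differentiation. For Type II, $F(\theta)$ is the value of $B_{\mu,\rho}$ at the translate of $\mu$ by $\sin(\omega\sin\theta)e_1$. Lemma B.3 gives the Lipschitz bound and $F'(0)=\rho\omega\int\chi'(x_1)\,d\mu$. The integral is at least $\mu(|x_1|\le2)\ge1/2$.

Since $e^{-1/2}\cos1>1/4$, all these models are admissible when $c_0$ is small. We may also assume that $J_\pm'$ is $2$-Lipschitz.

**Lemma B.4.** *Consider a possibly random pair of models of one of these types, with $\rho$ fixed. Suppose that the outputs of a procedure under the two signs can be coupled to agree with probability at least $1/2$. Then the corresponding supremum in Theorem 5.1 is at least $c_d\rho^2$.*

*Proof.* Put $a=c_0\rho/6$, so that $J_+'(0)\ge a$ and $J_-'(0)\le-a$. When the gradient estimates agree, their two squared errors sum to at least $2a^2$.

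Suppose instead that both runs return $\widehat\theta\le0$. Concavity and smoothness give
$$J_+(\widehat\theta)\le J_+(0)\le J_+(a/2)-a^2/4.$$
The case $\widehat\theta\ge0$ is symmetric, with $J_-$. Averaging over the sign and the pair proves the claim. ∎

#### B.6.3 Proof of Theorem 5.1

*The bound $n^{-1/2}$.* Use Type I with $\rho=n^{-1/4}$. The two models differ only in their transitions at time $1$, by a shift of at most $2c_0\rho^2$. The square root of the density of $\xi$ has a derivative with squared $L^2$ norm $\pi^2/4$. Adding Gaussian noise cannot decrease Hellinger affinity. For every call, the two response laws therefore have affinity at least $1-5c_0^2/n$.

Conditioning successively on the history shows that the two transcripts have affinity at least $(1-5c_0^2/n)^n\ge0.95$. Their total variation distance is then less than $1/2$. Lemma B.4 gives the lower bound $c_dn^{-1/2}$, which settles $d\le4$.

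*A family of separated mixtures.* Let $d\ge5$. Let $M$ be an integer, and put $h=1/M$ and $H=M^d$. Assume for now that
$$64\log(2n)\le H\le n,\qquad h\ge K_d\,\sigma\sqrt{\log n}, \tag{11}$$
where $K_d\ge1$ is a large constant. Set
$$\lambda=\frac1{16}\sqrt{H/n},\qquad\rho^2=\frac{h^2\lambda}{512}.$$
Let $y_1,\ldots,y_H$ be the centers of the cubes of side $h$ that partition $[0,1]^d$. For $s\in\{-1,1\}^H$, define
$$\nu_s=\sum_{k=1}^H\Big(\frac{1+\lambda s_k}{2H}\,\delta_{y_k+he_1/4}+\frac{1-\lambda s_k}{2H}\,\delta_{y_k-he_1/4}\Big),\qquad\mu_s=\nu_s*\mathcal N(0,\sigma^2I).$$
Distinct atoms are at least $h/2$ apart. Since $\lambda\ge1/(16\sqrt n)$, we can choose $K_d$ so that $\mathbb P(\sigma|Z|>h/8)\le\lambda/16$ for a standard Gaussian vector $Z$.

Suppose that $s$ and $s'$ differ in at least $H/4$ coordinates. Then $d_{\mathrm{TV}}(\nu_s,\nu_{s'})\ge\lambda/4$. By gluing, any coupling of $\chi\sharp\mu_s$ and $\chi\sharp\mu_{s'}$ can be written as
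$$\big(\chi(\xi+\sigma Z),\ \chi(\xi'+\sigma Z')\big),\qquad\xi\sim\nu_s,\quad\xi'\sim\nu_{s'},$$
where $Z$ and $Z'$ are standard Gaussian. With probability at least $\lambda/4-2\lambda/16=\lambda/8$, we have $\xi\ne\xi'$ and both noise terms have norm at most $h/8$. On this event, $\chi$ acts as the identity and the two points are at least $h/4$ apart. Consequently,
$$\mathsf w(\mu_s,\mu_{s'})^2\ge h^2\lambda/128=(2\rho)^2.$$

For any fixed $m$, the set $\{s:\mathsf w(m,\mu_s)<\rho\}$ thus has Hamming diameter less than $H/4$. If $S$ is uniform on $\{-1,1\}^H$, Hoeffding's inequality gives
$$\mathbb P\big(\mathsf w(m,\mu_S)<\rho\big)\le e^{-H/8}. \tag{12}$$

*Adaptive calls miss the support of the reward.* Use Type II with $\nu=\nu_S$. Given $S$, let $Y_1,\ldots,Y_n$ be independent with law $\mu_S$. Answer the $i$-th call at time $1$, made with population argument $m$, by the next state $Y_i+\sin(\bar m)e_1$. All other randomness is independent of $(S,Y_1,\ldots,Y_n)$.

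Define the *null run* by answering every reward at time $2$ with $0$. Let $\mathcal E$ be the event that this run submits, at time $2$, a law $m$ with $\mathsf w(m,\mu_S)<\rho$. Outside $\mathcal E$, Lemma B.3 and induction over the calls show that the runs under both signs coincide with the null run.

The null run depends on $S$ only through the $Y_i$. Let $\bar\nu$ be the uniform law on the $2H$ atoms. Since $\mathrm{KL}(\nu_s\|\bar\nu)\le\lambda^2$, data processing bounds the mutual information between $S$ and the null run by $n\lambda^2=H/256$. If $S$ were independent of the null run, (12) would bound the probability of $\mathcal E$ by $ne^{-H/8}$. Data processing for the indicator of $\mathcal E$, which is Fano's inequality, and (11) now give
$$\mathbb P(\mathcal E)\le\frac{H/256+\log2}{H/8-\log n}\le\frac{5H/256}{7H/64}<\frac12.$$
By Lemma B.4, both suprema are at least
$$c_d\rho^2\ge c_d'\,M^{(d-4)/2}n^{-1/2}. \tag{13}$$

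*Choice of the grid.* Let
$$x=\min\big\{n^{1/d},\ (K_d\sigma\sqrt{\log n})^{-1}\big\},\qquad M=\lfloor x\rfloor,$$
with $1/0=\infty$. Then $\psi(n)\le C_d(x\sqrt{\log n})^{(d-4)/2}n^{-1/2}$.

If $M^d\ge64\log(2n)$, then (11) holds and $M\ge x/2$. The theorem follows from (13). Otherwise $x\le C_d(\log n)^{1/d}$, so $\psi(n)\le C_d(\log n)^{d/4}n^{-1/2}$, and the Type I bound suffices.

When $\sigma=0$, we have $x=n^{1/d}$. The first case then covers all but finitely many $n$, and (13) reads $c_dn^{-2/d}$. The Type I bound covers the remaining values of $n$. ∎

#### B.6.4 Proof of Theorem 5.2

Use Type II with $\nu$ uniform on $[0,1]^d$. The law $\mu=\nu*\mathcal N(0,\sigma^2I)$ has density at most $1$. It gives mass at least $2^{-d}$ to $[-2,2]^d$, where $\chi$ is the identity.

Let $m$ be supported on at most $M$ points. For small $c_d$, the balls of radius $c_dM^{-1/d}$ around the atoms of $\chi\sharp m$ have total volume at most $2^{-d-1}$. The law $\chi\sharp\mu$ thus has mass at least $2^{-d-1}$ outside these balls, so
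$$\mathsf w(m,\mu)^2\ge2^{-d-1}c_d^2M^{-2/d}=:\rho^2.$$
With this $\rho$, the reward $B_{\mu,\rho}$ vanishes at every submitted population argument. The two signs produce identical transcripts, and Lemma B.4 concludes the proof. ∎
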